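# Approximate Distinct Counts for Many Datasets in Optimal Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sketches that read a stream of (item, label) pairs and estimate the number of distinct items under a label or a union of labels. The consistency theorems for Ting's Count-HLL sketches are asymptotic, and the one for the construction that supports unions assumes that the labels' sets are drawn independently from a common distribution. We give a mergeable, fixed size sketch with finite sample error bounds on every data set, however the sets overlap. It has confidence intervals that are valid at every size, and others whose coverage is asymptotically exact.

We also determine the space complexity of the problem. Suppose the stream has $N\le N_{\max}$ distinct pairs and a union of at most $k$ labels has $n$ distinct items. With random hash functions, estimating $n$ to within $\epsilon(n+N/w)$ with probability $1-\delta$ takes
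$$\Theta\big(w\,\epsilon^{-2}\log(1/\delta)\log(k+1)+\log\log N_{\max}\big)$$
bits. The lower bound applies to all one-pass algorithms.

## KEYWORDS

Distinct counting, HyperLogLog, Mergeable sketches, Confidence intervals, Space lower bounds

## 1 INTRODUCTION

Network monitors count the distinct sources that contact each destination, and advertising systems count the distinct users who see each ad. With billions of destinations or ads, the counters must share memory. Analysts also want to combine counters afterwards, for example to find the reach of a campaign made of several ads.

These two needs conflict. To combine counters, an item must be hashed in the same way under every label. The noise that other labels leave in a shared register is then correlated with the signal, and one item that appears under many labels can overwrite much of the sketch.

Ting [15] formalized this as the many distinct count problem and proposed two Count-HLL constructions. His pointwise construction has a consistent estimator [15, Theorem 3] but cannot combine labels. His aggregate construction can combine them. Its noise distribution is proved to be recoverable when the width grows and the labels' sets are independent and identically distributed (i.i.d.) [15, Theorem 4]. The estimator recommended for it is heuristic and is biased when the sets overlap heavily. Neither theorem bounds the error of a sketch of a given size.

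This paper strengthens these results in three ways. First, we give one construction that answers pointwise, aggregate and total queries with finite sample guarantees on arbitrary data (Theorems 7 and 8). Second, we show that it can be stored in optimal space, up to a constant factor, in all parameters at once (Theorem 9). In particular, supporting unions of $k$ labels multiplies the leading term by $\Theta(\log(k+1))$. Third, we give an estimator for Ting's unmodified aggregate sketch that has an explicit error rate and needs no i.i.d. assumption (Theorem 10).

### 1.1 Related Work

The space needed for one distinct count is well understood. Following HyperLogLog (HLL) [8], optimal bounds were obtained by Kane, Nelson and Woodruff [11] and, for small failure probabilities, by Błasiok [3]. Karayel [12] made the optimal algorithm mergeable. Jayram and Woodruff [10] proved the lower bound $\Omega(\epsilon^{-2}\log(1/\delta))$.

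For many labels, one can nest distinct counters inside another summary [6] or share bits or registers among labels [17, 19, 20]. Afek et al. [1] keep counters for a weighted sample of labels. Their bound reaches error $\epsilon(n+N/w)$ for a single label with order $w\epsilon^{-3}$ registers.

Unions can be answered by sampling items and storing all their labels [9]. By Chebyshev's inequality, order $w\epsilon^{-2}$ sampled pairs give the same error with constant probability. Even when pairs are replaced by fingerprints just long enough to avoid collisions within a query, each takes order $\log(k/\epsilon)$ bits. We reduce this to $\log(k+1)$ and show that no further reduction is possible. Our error bound also discounts the largest labels, which would otherwise fill such a sample.

Braverman, Krauthgamer and Yang [4] note an $\Omega(w\epsilon^{-2})$ lower bound for $w$ disjoint subsets. The new part of our lower bound is the factor $\log(k+1)$ and the fact that it multiplies the other three. Liberty et al. [13] and Chierichetti et al. [5] give tight bounds for sketches that are correct on all unions at once. Those sketches grow with the number of labels, while ours do not.

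### 1.2 Many Distinct Count Problem

Let $\mathcal X_\ell$ be the set of items seen with label $\ell$. Write $n_\ell=|\mathcal X_\ell|$ and $N=\sum_\ell n_\ell$. A query is a set $Q$ of $q$ labels, $1\le q\le k$, and its answer is
$$n=\Big|\bigcup_{\ell\in Q}\mathcal X_\ell\Big|.$$
It is *pointwise* if $q=1$ and *aggregate* otherwise. The *total* query asks for the number $n_{tot}$ of distinct items in the stream.

Ting asks for a mergeable sketch of bounded size that answers all three query types with convergent estimates and tight error estimates. To compare sizes, we call an algorithm $(\epsilon,\delta,w,k)$-*accurate* if, for every stream and every query of at most $k$ labels,
$$P\big(|\hat n-n|\le\epsilon(n+N/w)\big)\ge1-\delta. \tag{1}$$

## 2 OVERVIEW

We first describe the ideas informally. Appendix A lists the symbols, Appendix B states the standard inequalities we use, and Appendix C contains the longer proofs.

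### 2.1 Estimation overview

Items are hashed to rows and subsampled. As in linear counting [2, 18], the fraction of rows that receive no sampled item of the query determines $n$. Other labels make some of these rows look occupied. Like Yoon et al. [20] and Ting [15], we correct for this with the empirical distribution of the registers.

This correction is exact conditionally on the sample, even when the sets overlap. If a row has no sampled item of the query, then the addresses of the query's registers in that row have played no part in storing the sample. They are still uniformly random.

The correction fails only where the sketch is overloaded. Overloading can depend on the query's own items, so discarding overloaded parts creates bias. We weight each part by its unused capacity. A submodularity argument then bounds the bias on every data set.

### 2.2 Construction overview

In Ting's aggregate construction each row has its own registers, so a moderately popular item fills its row. In virtual HLL [19] all rows share all registers, so a very popular item fills the sketch. We share registers within *blocks* of $g$ rows. Few items can fill a block, and those that do leave the other blocks intact.

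We borrow two devices. Each item is hashed to a Poisson number of rows, as in the Poissonized dartboard model [14], which makes the rows independent. Registers are stored as offsets from a floor [11], and the floor rises only when memory runs out [12].

### 2.3 Assumptions

As in [15], hash functions are fully random and are not charged to the sketch. The data and the query are arbitrary but do not depend on the hash functions. An upper bound $N_{\max}\ge4$ on $N$ is known. Space means the number of bits kept between updates. We have not optimized constants.

## 3 SKETCH CONSTRUCTION

### 3.1 Block construction

The parameters are positive integers $g,B,w,k$ and a resolution $s_0\ge1$. Put
$$d=gB,\qquad m=144gw,\qquad M=2km,\qquad s_v=2^vs_0,\qquad V_{\max}=\lceil\log_2N_{\max}\rceil+4.$$
There are $B$ *pilot* blocks and $B$ *main* blocks. Each has $g$ rows and $M$ registers.

An item $x$ is hashed to a $Poisson(2d/s_0)$ number of tokens. Each token has a uniform row among the $2d$ rows and a $Geometric(1/2)$ value in $\{1,2,\dots\}$, capped at $V_{\max}$. Let $V_{xr}$ be the largest value of a token of $x$ in row $r$, or 0 if there is none. By Poisson thinning, the $V_{xr}$ are independent and
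$$P(V_{xr}\le v)=e^{-1/s_v},\qquad 0\le v<V_{\max}. \tag{2}$$

An independent hash gives each row and label a uniform address $h(r,\ell)\in\{1,\dots,M\}$. With $H_{r\ell}=\max_{x\in\mathcal X_\ell}V_{xr}$, register $j$ of block $b$ is
$$C_{bj}=\max\{H_{r\ell}: r\text{ is in block }b,\ h(r,\ell)=j\}.$$
Empty maxima are 0. The blocks are i.i.d.

### 3.2 Size and mergeability

We keep only the large register values. Let $\kappa(i)$ be the number of binary digits of $i$ for $i\ge1$, and let $\kappa(i)=0$ for $i\le0$. The *load* of block $b$ at level $v$ and the *floor* of the block are
$$L_b(v)=\sum_{j=1}^M\kappa(C_{bj}-v),\qquad u_b=\min\{v\ge0:L_b(v)\le m\}.$$
The sketch stores $u_b$ and the offsets $(C_{bj}-u_b)_+$.

**Lemma 1 (Size and mergeability).** *The sketch always fits in $O(dw\log(k+1)+B\log\log N_{\max})$ bits. It depends only on the set of distinct pairs, and the sketch of a union of two streams can be computed from their sketches.*

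*Proof.* The digit counts of a block's offsets are $M$ nonnegative integers with sum at most $m$. There are $\binom{M+m}{m}\le(e(2k+1))^m$ choices for them and at most $2^m$ choices for the digits. The floor is at most $V_{\max}$. This gives the size.

The registers of a union are entrywise maxima, so its floors are at least both old floors. At any such level, its offsets can be computed from the stored offsets. We raise the level until the load is at most $m$. □

An update addresses one register per token, so it addresses two registers on average when $s_0=d$. Each floor rises at most $V_{\max}$ times. For total queries we keep a second sketch with $w=k=1$ in which all items receive the same label.

### 3.3 Noise level

Let $\varphi(y)=\ln(1+\ln(1+y))$. A label contributes to the load only through this slowly growing function.

**Lemma 2 (Expected load).** *For all $v\ge0$, $\ \mathbb EL_b(v)\le12g\sum_\ell\varphi(n_\ell/s_v)$.*

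*Proof.* Fix $r,\ell$ and put $y=n_\ell/s_v$. For $z\ge0$,
$$\ln\frac{1+z}{1+z/2}\ge\frac{z/2}{1+z}\ge\frac{\min(1,z)}4 .$$
By (2) and telescoping,
$$\mathbb E(H_{r\ell}-v)_+\le\sum_{i\ge0}\min(1,y2^{-i})\le4\ln(1+y).$$
Since $\kappa(i)\le2\log_2(1+i_+)$, Jensen's inequality gives
$$\mathbb E\kappa(H_{r\ell}-v)\le2\log_2(1+4\ln(1+y))\le12\varphi(y).$$
Finally, $L_b(v)$ is at most the sum of $\kappa(H_{r\ell}-v)$ over all labels and the $g$ rows of the block. □

We therefore define the *noise level* of the data as
$$\tau=\inf\Big\{s>0:\sum_\ell\varphi(n_\ell/s)\le w\Big\}.$$
Since $\varphi(y)\le y$, we always have $\tau\le N/w$. On skewed data $\tau$ can be far smaller. Let $N_{tail}$ be the sum of the $n_\ell$ after removing the $\lfloor w/(2\varphi(N))\rfloor$ largest. For $s\ge1$ the removed labels contribute at most $w/2$, so
$$\tau\le\max(1,\,2N_{tail}/w).$$
For $N\le2^{64}$ this removes at least the $\lfloor w/8\rfloor$ largest labels.

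## 4 ESTIMATION

### 4.1 Background distribution

Fix a query $Q$ and a level $v<V_{\max}$. Call row $r$ *empty* if $H_{r\ell}\le v$ for all $\ell\in Q$. Call it *clean* if, in its block, the registers at the addresses $h(r,\ell)$, $\ell\in Q$, are all at most $v$. Every clean row is empty. By (2), rows are empty independently with probability
$$\theta=e^{-n/s_v}.$$

In block $b$, let $Z_b$ and $A_b$ be the fractions of empty and of clean rows. Let $\Phi_b$ be the fraction of registers that are at most $v$. Call $(r,\ell)$ *active* if $H_{r\ell}>v$. Let $\mathcal A$ consist of all the values $V_{xr}$ and the addresses of the active pairs.

**Lemma 3 (Exact background).** *$Z_b$, $\Phi_b$ and $L_b(v)$ are determined by $\mathcal A$. Given $\mathcal A$, $\ gA_b\sim Binomial(gZ_b,\Phi_b^q)$.*

*Proof.* The active pairs determine the positions and values of all registers above $v$. They also determine which rows are empty. Whether a pair is active does not depend on $h$, so the addresses of inactive pairs are independent and uniform given $\mathcal A$. In an empty row all $q$ queried pairs are inactive. Such rows are therefore clean independently with probability $\Phi_b^q$. □

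### 4.2 Weighted estimator

Give block $b$ the weight
$$\psi_b=(1-L_b(v)/m)_+ .$$
If $v<u_b$, the weight is zero and the block is not used. Otherwise $\psi_b$, $A_b$ and $\Phi_b$ can be read from the sketch.

If $\psi_b>0$, fewer than $m$ registers exceed $v$, so $\Phi_b^q\ge(1-\frac1{2k})^k\ge\frac12$. In that case set $\hat Z_b=A_b/\Phi_b^q$, and otherwise set $\hat Z_b=0$. Summing over the main blocks, define
$$\hat\theta=\frac{\sum_b\psi_b\hat Z_b}{\sum_b\psi_b},\qquad \hat n=-s_v\ln\tilde\theta, \tag{3}$$
where $\tilde\theta$ is $\hat\theta$ clipped to $[1/8,1]$. If all weights vanish, take $\hat\theta=1$.

Let $\Delta_b=\psi_b(\hat Z_b-\theta)$. With bars denoting averages over the main blocks,
$$\bar\Delta=\bar\psi\,(\hat\theta-\theta). \tag{4}$$
The weights are correlated with the signal. The next lemma bounds the effect, using the self-bounding property of submodular functions (see [16]).

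**Lemma 4 (Bias of the weights).** *For every data set and every level $v<V_{\max}$, $\ |\mathbb E\Delta_b|\le1/g$.*

*Proof.* Number the rows of the block $1,\dots,g$, and write $[r]=\{1,\dots,r\}$. For a set $S$ of rows, let $L(S)$ be the load produced by those rows alone. Then $L(S)=\sum_j\max_{r\in S}a_{rj}$, where $a_{rj}\ge0$ is the cost of register $j$ when only row $r$ is inserted. Thus $L$ is monotone and submodular, and so is $F(S)=\min(1,L(S)/m)$.

Put $\psi^{-r}=1-F([g]\setminus\{r\})$. Then $\psi^{-r}\ge\psi_b$, and submodularity gives
$$\sum_r(\psi^{-r}-\psi_b)\le\sum_r\big(F([r])-F([r-1])\big)\le1. \tag{5}$$
Let $I_r$ indicate that row $r$ is empty. It has mean $\theta$ and is independent of $\psi^{-r}$. By Lemma 3,
$$\mathbb E\Delta_b=\mathbb E\,\psi_b(Z_b-\theta)=\frac1g\sum_r\mathbb E\,(\psi_b-\psi^{-r})(I_r-\theta).$$
Now apply (5) and $|I_r-\theta|\le1$. □

The fluctuations are also bounded independently of the data. The proof is in the appendix.

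**Lemma 5 (Concentration).** *For every level $v<V_{\max}$ and real $\lambda$, $\ \mathbb Ee^{\lambda(\Delta_b-\mathbb E\Delta_b)}\le e^{\lambda^2/g}$. Hence, for $t>0$, with probability at least $1-2e^{-t}$,*
$$|\bar\Delta|\le\eta_t:=2\sqrt{t/d}+1/g .$$

### 4.3 Choosing the level

Let $G(v)$ be the average of $\psi_bA_b$ over the pilot blocks at level $v$. It is nondecreasing in $v$. Algorithm 1 uses the first level at which it reaches $1/2$.

**Algorithm 1** Query(sketch, $Q$)

1. From the pilot blocks, find the least $\hat v<V_{\max}$ with $G(\hat v)\ge1/2$. If there is none, take $\hat v=V_{\max}-1$.
2. For each main block, compute $\psi_b$ and $\hat Z_b$ at level $\hat v$.
3. Return $\hat n$ from (3).

Let $v^*$ be the least level with $s_{v^*}\ge\max(8n,\tau)$. Since $n,\tau\le N_{\max}$, we have $v^*<V_{\max}$. Also
$$s_{v^*}\le\max(16n,2\tau,s_0).$$
Call a level $v$ *admissible* if $v\le v^*$ and $\mathbb EG(v)\ge1/4$. Since $\psi_bA_b\le\min(\psi_b,Z_b)$, an admissible level has $\mathbb E\psi_b\ge1/4$ and $\theta\ge1/4$.

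**Lemma 6 (Level selection).** *The level $\hat v$ is admissible with probability at least $1-2e^{-B/8}$.*

*Proof.* At level $v^*$, Lemma 2 gives $\mathbb EL_b\le m/12$. Hence $\mathbb E(1-\psi_b)\le1/12$. By Lemma 3,
$$\mathbb E(1-A_b)\le(1-\theta)+q\,\mathbb E(1-\Phi_b)\le\frac18+\frac{k\,\mathbb EL_b}{M}\le\frac16 .$$
So $\mathbb EG(v^*)\ge3/4$, and Hoeffding's inequality gives $P(G(v^*)<1/2)\le e^{-B/8}$.

If some level has $\mathbb EG<1/4$, let $v_-$ be the largest such level. In the same way, $P(G(v_-)\ge1/2)\le e^{-B/8}$. Outside these two events, monotonicity of $G$ makes $\hat v$ admissible. □

### 4.4 Consistency and error estimates

We can now state the main guarantee.

**Theorem 7 (Finite sample error).** *Fix any data set, any query of at most $k$ labels, and $t>0$.*

*(a) With probability at least $1-2e^{-t}-3e^{-B/32}$,*
$$|\hat n-n|\le64\Big(2\sqrt{t/d}+\frac1g\Big)\max(16n,\,2\tau,\,s_0).$$

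*(b) The interval $\{n'\ge0:\ \bar\psi\,|\hat\theta-e^{-n'/s_{\hat v}}|\le\eta_t\}$, which is computed from the sketch alone, contains $n$ with probability at least $1-2e^{-t}$.*

*Proof.* Condition on the pilot blocks. This fixes $\hat v$ and does not affect the main blocks. Part (b) follows from Lemma 5 and (4).

If $\hat v$ is admissible, Hoeffding's inequality gives $\bar\psi\ge1/8$ except with probability $e^{-B/32}$. On this event and that of Lemma 5, $|\hat\theta-\theta|\le8\eta_t$. Since $\theta\in[1/4,1]$, clipping does not increase the error. The logarithm is 8-Lipschitz on $[1/8,1]$, so $|\hat n-n|\le64s_{\hat v}\eta_t$. Lemma 6 completes the proof. □

For example, take $g=B=\sqrt d$ and $s_0=d$. For $1\le t\le\sqrt d/32$, the error is
$$O\big((n+\tau+d)\sqrt{t/d}\,\big)$$
with probability at least $1-5e^{-t}$. In Ting's standard regime the label set is fixed and $n_\ell/d\to\lambda_\ell$. Then $n+\tau=O(d)$, so $(\hat n-n)/d=O_p(d^{-1/2})$. This gives consistency at fixed width for pointwise and aggregate queries alike. Total queries are covered by applying the theorem to the second sketch, where $\tau\le n_{tot}$.

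The interval in (b) is conservative. A tight one comes from the variation between blocks. Define
$$\hat\sigma^2=s_{\hat v}^2\,\frac{\sum_b\psi_b^2(\hat Z_b-\hat\theta)^2}{\big(\tilde\theta\sum_b\psi_b\big)^2}.$$

**Theorem 8 (Asymptotically exact coverage).** *Consider any sequence of data sets, queries and parameters with $B\to\infty$, $g/B\to\infty$ and $\tau+s_0=O(n)$. Then $(\hat n-n)/\hat\sigma$ converges in distribution to $N(0,1)$.*

The proof is in the appendix. Thus $\hat n\pm1.96\hat\sigma$ has asymptotic coverage 95%, whatever the overlap among the sets.

## 5 SPACE COMPLEXITY

Theorem 7 gives (1) with $d$ of order $\epsilon^{-2}\log(1/\delta)$. Storing the floors relative to a common value removes the factor $B$ from the second term in Lemma 1. The resulting size cannot be improved.

The reason for the factor $\log(k+1)$ is as follows. Give each of about $d$ items one of $k$ labels, or no label. Append a random set of items and query a random set of labels. Two very different assignments then produce well separated answers with probability much larger than $\delta$. An accurate sketch must therefore distinguish $(k+1)^{\Omega(d)}$ assignments, and it must do so for $w$ groups of labels at once.

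**Theorem 9 (Optimal space).** *Let $0<\epsilon\le1/400$, $0<\delta\le1/3$ and $N_{\max}\ge w\epsilon^{-2}\ln(1/\delta)$. Suppose there are at least $wk$ possible labels and $N_{\max}$ possible items. Put*
$$S=w\,\epsilon^{-2}\log(1/\delta)\log(k+1)+\log\log N_{\max}.$$

*(a) There is a mergeable $(\epsilon,\delta,w,k)$-accurate sketch of $O(S)$ bits. If (1) is required only when $N\ge w\epsilon^{-2}\ln(1/\delta)$, an update addresses $O(1)$ registers in expectation.*

*(b) Every one-pass $(\epsilon,\delta,w,k)$-accurate algorithm uses $\Omega(S)$ bits, even if it is not mergeable and has free access to a random string.*

The implied constants are absolute. Both parts are proved in the appendix.

## 6 LIMITATIONS OF THE AGGREGATE CONSTRUCTION

Ting's aggregate sketch is a $d\times w$ array. Each item receives one uniform row $r$ and one $Geometric(1/2)$ value. The pair $(x,\ell)$ updates the maximum in column $h(r,\ell)$ of that row.

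No estimator for this sketch can match Theorem 7. To see this we quantify the example in [15, Section 4.5.2]. Give the same set $\mathcal X$ to $\lceil w\ln(10dw)\rceil$ labels. By a union bound, they address every register with probability at least $9/10$. The sketch is then the same whether a further label has set $\mathcal X$ or $\emptyset$. On one of these two data sets, the error is at least
$$|\mathcal X|/2=\Omega\big(N/(w\log(10dw))\big)$$
with probability at least $9/20$. For $|\mathcal X|\ge d$, the block construction has error $O_p(N/(w\sqrt d))$ on both.

When the number of labels is proportional to the width, the original sketch is adequate. Our background correction proves this without a distribution on the sets.

Suppose there are at most $\rho w$ labels, and put $f=4^{-\rho}/2$ and $s_v=d2^v$. At level $v$, let $J_r$ indicate that row $r$ is clean, and let $\Phi_r$ be the fraction of its registers that are at most $v$. Define
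$$\hat\theta_v=\frac1d\sum_r\frac{J_r}{\max(\Phi_r,f)^q},\qquad \hat v=\min\{v:\hat\theta_v\ge\tfrac12\},\qquad \hat n=\frac{\ln\hat\theta_{\hat v}}{\ln(1-1/s_{\hat v})}.$$

**Theorem 10 (Aggregate construction on arbitrary sets).** *Let $d,w\ge2$ and $t>0$, and suppose that $\eta:=\sqrt{t/d}+e^{-2f^2w/\rho}\le f^q/8$. For every data set with at most $\rho w$ labels and every query of $q$ labels,*
$$|\hat n-n|\le8f^{-q}\,\eta\,\max(8n,d)$$
*with probability at least $1-c\,e^{-2t}$, where $c$ depends only on $\rho$ and $q$.*

For fixed $\rho$ and $q$, it follows that $(\hat n-n)/d\to0$ in probability whenever $d,w\to\infty$ and $n=O(d)$. This covers the width increasing regime of [15, Theorem 4] without its i.i.d. assumption. The proof is in the appendix.

## 7 DISCUSSION

The block construction meets all the requirements of the many distinct count problem on arbitrary data, and it can be stored in optimal space up to a constant factor. Our results are theoretical. The constants in the worst case bounds are large, we count register operations and not the time to edit a packed encoding, and we have run no experiments. Combining several levels in a likelihood, as Ting does, may reduce the constants considerably. It also remains open whether the same bounds hold with explicit hash functions that have short seeds.

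## A TABLE OF SYMBOLS

| Symbol | Meaning |
|---|---|
| $n,\ N,\ \tau$ | Query answer, number of distinct pairs, noise level |
| $q,\ k$ | Number of queried labels and its upper limit |
| $g,\ B,\ d,\ w$ | Rows per block, main blocks, depth $gB$, width |
| $m,\ M$ | Load budget and registers per block |
| $v,\ s_v,\ \theta$ | Level, its scale, probability that a row is empty |
| $L_b,\ u_b,\ \psi_b$ | Load, floor and weight of block $b$ |
| $Z_b,\ A_b$ | Fractions of empty and of clean rows |
| $\Phi_b$ | Fraction of registers that are at most $v$ |

## B STATISTICAL TOOLS

*Hoeffding.* A centered variable $X$ with range of length $a$ has $\mathbb Ee^{\lambda X}\le e^{\lambda^2a^2/8}$. An average of $p$ independent such variables exceeds $x>0$ with probability at most $e^{-2px^2/a^2}$. When balls are thrown independently into bins, the indicators of empty bins are negatively associated and obey the same tail bounds [7].

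*McDiarmid.* Suppose a function of $p$ independent variables changes by at most 1 when one variable changes. Then it falls $x$ below its mean with probability at most $e^{-2x^2/p}$.

*Paley–Zygmund.* If $X\ge0$, then $P(X\ge\mathbb EX/4)\ge\frac9{16}(\mathbb EX)^2/\mathbb EX^2$. A sum $U$ of $a$ independent uniform signs is symmetric and has $\mathbb EU^4\le3a^2$. Hence
$$P(U\ge\sqrt a/2)\ge3/32. \tag{6}$$

*Fano.* If $X$ is uniform on a set $\mathcal C$ and can be guessed from $Y$ with probability at least $3/4$, then $I(X;Y)\ge\frac34\log_2|\mathcal C|-1$.

## C PROOFS

**Proof of Lemma 5.** Let $W=\psi_b(Z_b-\theta)=\mathbb E[\Delta_b\mid\mathcal A]$. If $\psi_b=0$, then $\Delta_b=W=0$. Otherwise, by Lemma 3 and $\Phi_b^q\ge1/2$, the difference $\Delta_b-W$ is conditionally a sum of at most $g$ independent centered terms, each with range at most $2/g$. Hence
$$\mathbb E[e^{\lambda(\Delta_b-W)}\mid\mathcal A]\le e^{\lambda^2/(2g)}.$$
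Let $W'$ be an independent copy of $W$. We use in turn Jensen's inequality with symmetry, convexity of $\cosh$, the bound $|W|\le|Z_b-\theta|$, and Hoeffding's bound:
$$\mathbb Ee^{\lambda(W-\mathbb EW)}\le\mathbb E\cosh(\lambda(W-W'))\le\mathbb E\cosh(2\lambda W)\le\mathbb E\cosh(2\lambda(Z_b-\theta))\le e^{\lambda^2/(2g)}.$$
The two displays give the first claim. Independence of the blocks then yields $P(|\bar\Delta-\mathbb E\Delta_b|>x)\le2e^{-dx^2/4}$. Take $x=2\sqrt{t/d}$ and apply Lemma 4. □

**Proof of Theorem 8.** The level $\hat v$ is independent of the main blocks and is admissible with probability tending to 1. It therefore suffices to prove convergence along every deterministic sequence of admissible levels. Along such a sequence $s_v=O(n)$, so $\theta$ stays in a compact subset of $[1/4,1)$.

Put $\xi_b=\sqrt g\,\Delta_b$ and $\nu^2=\mathbb E\xi_b^2$. By Lemmas 4 and 5, $|\mathbb E\xi_b|\le g^{-1/2}$ and the fourth moments of $\xi_b$ are uniformly bounded.

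We next bound $\nu$ from below. Since $\mathbb E\psi_b\ge1/4$, we have $P(\psi_b\ge1/8)\ge1/8$. The point masses of $gZ_b\sim Binomial(g,\theta)$ are $O(g^{-1/2})$. So there is a constant $\alpha>0$ with $P(|Z_b-\theta|\le\alpha/\sqrt g)\le1/16$ for large $g$. The conditional Jensen inequality gives
$$\nu^2\ge g\,\mathbb E\,\psi_b^2(Z_b-\theta)^2\ge\alpha^2/1024 .$$

Since $\sqrt B\,|\mathbb E\xi_b|\le\sqrt{B/g}\to0$, Lyapunov's theorem shows that
$$\sqrt d\,\bar\Delta/\nu=B^{-1/2}\sum_b\xi_b/\nu$$
converges in distribution to $N(0,1)$. By Chebyshev's inequality, $B^{-1}\sum_b\xi_b^2=\nu^2(1+o_p(1))$.

With probability tending to 1 we have $\bar\psi\ge1/8$. By (4), $\hat\theta-\theta=O_p(d^{-1/2})$, so the probability of clipping tends to 0. Each $\sqrt g\,\psi_b(\hat Z_b-\hat\theta)$ differs from $\xi_b$ by at most $\sqrt g\,|\hat\theta-\theta|=O_p(B^{-1/2})$. Therefore
$$\hat\sigma=\frac{s_v\,\nu}{\sqrt d\,\theta\bar\psi}(1+o_p(1)),\qquad \hat n-n=-\frac{s_v\bar\Delta}{\theta\bar\psi}(1+o_p(1)).$$
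Taking the ratio completes the proof. □

**Proof of Theorem 9(a).** Take $t=\ln(8/\delta)$, $B=\lceil32t\rceil$ and $g=\lceil(2^{13}/\epsilon)^2\rceil$. Then $\eta_t\le2/\sqrt g\le2^{-12}\epsilon$.

*Common floor.* Let $u$ be the least nonnegative integer with $\sum_b(u_b-u)_+\le2B$, where the sum is over all $2B$ blocks. Store $u$ in binary, the numbers $(u_b-u)_+$ in unary, and each block relative to the level $\max(u_b,u)$. By the count in Lemma 1, this takes $O(dw\log(k+1)+\log\log N_{\max})=O(S)$ bits.

The sketch remains mergeable. Let primes refer to a second stream and double primes to the union. Floors are monotone in the data, so $u_b''\ge\max(u_b,u_b')$ and $u''\ge\max(u,u')$. The two sketches determine block $b$ of the union at all levels from $\max(u_b,u_b',u,u')$ upward. They thus determine $\max(u_b'',u,u')$ for each $b$, and hence $u''$ and the new state.

*Error.* Answer a query at level $\max(\hat v,u)$, which can be found by searching upward from $u$. Return 0 if $u=V_{\max}$.

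Let $v^\circ$ be the least level with $s_{v^\circ}\ge\max(8n,N/w)$. Then $v^*\le v^\circ<V_{\max}$. Lemma 2, the bound $\varphi(y)\le y$ and Markov's inequality give $P(u_b>v^\circ+j)\le2^{-j}/12$ for $j\ge0$. Hence
$$\mathbb E(3/2)^{(u_b-v^\circ)_+}\le1+\frac1{24}\sum_{j\ge0}(3/4)^j=\frac76 .$$
By independence of the blocks, $P(u>v^\circ)\le(7/9)^{2B}\le e^{-B/2}$.

Combine this with Lemmas 5 and 6 and Hoeffding's inequality. Except with probability $4e^{-B/32}+4e^{-t}\le\delta$, all of the following hold:

- $u\le v^\circ$;
- $\hat v$ is admissible, and $\bar\psi\ge1/8$ at level $\hat v$;
- $|\bar\Delta|\le\eta_{t+j}$ at level $v^\circ-j$ for every $0\le j\le v^\circ$.

The level used is then $v^\circ-j$ for some $j\ge0$. Both $\bar\psi$ and $\theta$ are nondecreasing in the level, so they are at least $1/8$ and $1/4$ there. Also $\eta_{t+j}\le2^j\eta_t$, because $t\ge1$. As in Theorem 7,
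$$|\hat n-n|\le64\cdot2^{-j}s_{v^\circ}\eta_{t+j}\le64s_{v^\circ}\eta_t\le\frac\epsilon4\,(n+N/w+s_0).$$

If only $N\ge w\epsilon^{-2}\ln(1/\delta)$ matters, choose $s_0=\epsilon^{-2}\ln(1/\delta)$. Then (1) holds and $2d/s_0=O(1)$.

In general, choose $s_0=1$ and round $\hat n$ to the nearest integer. If $n+N/w\ge1$, the error before rounding is at most $\frac\epsilon2(n+N/w)$, and rounding at most doubles it. Otherwise the error is below $1/2$ and the rounded answer is exact. □

**Proof of Theorem 9(b).** First give one label $4^i$ items, with $i$ uniform in $\{0,\dots,\lfloor\log_4N_{\max}\rfloor\}$. An accurate answer identifies $i$ with probability at least $2/3$. The number of memory states is therefore at least $\frac23\log_4N_{\max}$, which gives the second term of $S$.

For the first term we may assume $\delta\le2^{-12}$, by taking the median of a constant number of copies. Put
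$$p=\lfloor\log_{16}(1/\delta)\rfloor-2,\qquad a=\lfloor(400\epsilon)^{-2}\rfloor,\qquad T=16pa,\qquad\beta=\tfrac1{32}(3/32)^p .$$
Then $p,a\ge1$, $\ pa=\Omega(\epsilon^{-2}\log(1/\delta))$ and $\delta\le16^{-p-2}\le\beta/8$.

*The code.* A Hamming ball of radius $T/4$ in $\{0,\dots,k\}^T$ has at most $2^{0.82T}k^{T/4}$ points. Greedy selection gives a code $\mathcal C$ with pairwise distances at least $T/4$ and
$$\log_2|\mathcal C|\ge T\big(\log_2(k+1)-0.82-\tfrac14\log_2k\big)\ge\tfrac T6\log_2(k+1).$$
The last step is immediate for $k=1$. For $k\ge2$ it follows from $\frac7{12}\log_2(k+1)>0.82$.

*The stream.* The items are $1,\dots,T$, and the labels are $(j,\ell)$ for $1\le j\le w$ and $1\le\ell\le k$. Draw independent uniform codewords $c^1,\dots,c^w$. For every $j$ and $i$ with $c^j_i\ne0$, insert item $i$ with label $(j,c^j_i)$. Let $\Sigma$ be the memory state after this prefix, and let $R$ be the algorithm's random string.

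To probe group $j$, draw a uniform nonzero $z\in\{0,1\}^k$ and an independent uniform subset $Y$ of the items. Let $Q=\{(j,\ell):z_\ell=1\}$. Insert all items of $Y$ under the first label of $Q$, and then query $Q$. With the convention $z_0=0$, the answer when $c^j=c$ is
$$n(c)=|Y|+\sum_{i\notin Y}z_{c_i}.$$
Here $n(c)\le T$ and $N\le(w+1)T\le N_{\max}$. So the error allowed by (1) is at most $3\epsilon T$.

*Separation.* We claim that for distinct $c,c'\in\mathcal C$,
$$P\big(|n(c)-n(c')|>6\epsilon T\big)\ge\beta. \tag{7}$$
Let $J$ count the indices with $z_{c_i}\ne z_{c'_i}$. Each index with $c_i\ne c'_i$ is counted with probability at least $1/2$, so $\mathbb EJ\ge T/8$. Since $J\le T$, we have $J\ge T/16=pa$ with probability at least $1/16$.

Fix such a $z$. Then $n(c)-n(c')=\mu+U/2$, where $\mu$ is a constant and $U$ is a sum of $J$ independent uniform signs. By symmetry assume $\mu\ge0$. Split the signs into $p$ groups of size $a$ and a remainder, whose sum is nonnegative with probability at least $1/2$. By (6), $U\ge p\sqrt a/2$ with probability at least $\frac12(3/32)^p$. On that event the difference is at least $p\sqrt a/4>96\epsilon pa=6\epsilon T$. This proves (7).

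*Decoding.* Given $(\Sigma,R)$, let $e_j(c)$ be the probability that the output for a probe of group $j$ differs from $n(c)$ by more than $3\epsilon T$. The probability is over $z$, $Y$ and any fresh coins of the algorithm. By (7), $e_j(c)+e_j(c')\ge\beta$ for $c\ne c'$. So at most one codeword has $e_j(c)<\beta/2$.

Accuracy gives $\mathbb Ee_j(c^j)\le\delta\le\beta/8$. By Markov's inequality, $c^j$ is that codeword with probability at least $3/4$. Fano's inequality and $\log_2|\mathcal C|\ge8/3$ now give
$$I(c^j;\Sigma\mid R)\ge\tfrac34\log_2|\mathcal C|-1\ge\tfrac38\log_2|\mathcal C| .$$
The codewords are independent of each other and of $R$. The number of bits in $\Sigma$ is therefore at least
$$I(c^1,\dots,c^w;\Sigma\mid R)\ge\sum_jI(c^j;\Sigma\mid R)\ge w\,pa\log_2(k+1).\qquad□$$

**Proof of Theorem 10.** Call a row *bad* if fewer than $fw$ of its columns are addressed by no label of the data. The expected number of such columns is at least $w(1-1/w)^{\rho w}\ge2fw$. By McDiarmid's inequality, a row is bad with probability at most $e^{-2f^2w/\rho}$. Rows are bad independently, so the fraction of bad rows is at most $\eta$ except with probability $e^{-2t}$. Every other row has $\Phi_r\ge f$ at all levels.

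Fix a level $v$. Let $I_r$ indicate that row $r$ is empty, let $Z_v$ be the average of the $I_r$, and put $\theta_v=\mathbb EZ_v=(1-1/s_v)^n$. Condition on the items' rows and values and on the addresses of active pairs. As in Lemma 3, the $J_r$ are then independent with means $I_r\Phi_r^q$. The conditional mean of $\hat\theta_v$ thus differs from $Z_v$ by at most the fraction of bad rows.

Apply Hoeffding's inequality conditionally to $\hat\theta_v$, and its version for empty bins to $Z_v$. Except with a further probability $4e^{-2t}$,
$$|Z_v-\theta_v|\le\eta,\qquad|\hat\theta_v-\theta_v|\le(2+f^{-q})\eta\le2f^{-q}\eta\le\tfrac14 . \tag{8}$$

Let $v_0$ be the least level with $\theta_v\ge f^q/4$, and let $v_1$ be the least level with $s_v\ge4n$. Then $\theta_{v_1}\ge3/4$ and $v_0\le v_1$. If $v_1>0$, then $s_{v_1}<8n$, while $\theta_v\le e^{-n/s_v}$ gives $s_{v_0}\ge n/\ln(4f^{-q})$. Thus $v_1-v_0$ is bounded in terms of $\rho$ and $q$. With probability at least $1-ce^{-2t}$, (8) holds at all nonnegative levels from $v_0-1$ to $v_1$.

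On this event, every $v<v_0$ has
$$\hat\theta_v\le f^{-q}Z_v\le f^{-q}Z_{v_0-1}\le3/8,$$
while $\hat\theta_{v_1}\ge1/2$. So $v_0\le\hat v\le v_1$, and both $\hat\theta_{\hat v}$ and $\theta_{\hat v}$ are at least $1/4$. Using $|\ln(1-1/s)|\ge1/s$ and $s_{\hat v}\le\max(8n,d)$, we conclude that
$$|\hat n-n|\le4s_{\hat v}|\hat\theta_{\hat v}-\theta_{\hat v}|\le8f^{-q}\eta\max(8n,d).\qquad□$$
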